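\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\rmd}{\mathrm{d}}

\title{Resolution Limits of 20 Questions Search for a Target\\ Moving in Unbounded Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy 20 questions search locates a constant-velocity target with a resolution that is exponentially small in the number $n$ of queries, if the target is confined to a circle or to a cube with reflecting walls. Zhou and Hero asked what happens when this constraint is relaxed. We remove the walls. Queries have volume at most one, and the measurement-dependent noise has a finite alphabet and positive transition probabilities. On the line, at a fixed maximal speed $v_+$, the minimal resolution of randomized non-adaptive search with excess-resolution probability $\varepsilon$ is $n^{\psi+o(1)}$. The exponent is $\psi=(1-\theta)/2$ for $\theta\ge1$ and $\psi=1-e^{1-1/\theta}$ for $\theta\le1$, where $\theta=\kappa/(2(1-\varepsilon)v_+)$ and $\kappa$ is an explicit channel constant. For $v_+\ge\kappa/2$ we also find the exponent of deterministic search and attain it with interval queries. Adaptivity restores exponential resolution on the line at every fixed speed. In higher dimensions, at a fixed speed and for small $\varepsilon$, even adaptive search has resolution of order $n$.
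\end{abstract}

\noindent\textbf{Keywords:} Measurement-dependent noise, resolution, moving target, critical speed, benefit of adaptivity

\section{Introduction}

In the game of 20 questions, a questioner tries to identify a secret by putting yes/no questions to an oracle. R\'enyi~\cite{renyi} and Ulam~\cite{ulam} allowed the oracle to lie, and the game has since become a model of search with unreliable measurements; see the survey~\cite{monograph}. The secret is the location of a target, a query is a region of space, and the resolution is the largest tolerated estimation error. A procedure is non-adaptive if no query depends on earlier responses.

Kaspi, Shayevitz and Javidi~\cite{kaspi} let the noise depend on the size of the queried region. They obtained exponentially small resolution for a target that moves on a circle with an unknown constant velocity. Zhou and Hero~\cite{source} studied such a target in the $d$-dimensional unit cube and required the whole trajectory to be estimated. Their Theorem~1 covers maximal speeds with $nv_+=O(n^\alpha)$, $\alpha<1$. It states that the minimal resolution of $n$ non-adaptive queries satisfies
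\begin{equation}\label{eq:source}
-2d\log\delta^*=nC+o(n),
\end{equation}
where $C$ is a capacity-like constant, with a Gaussian second-order term when $\alpha<1/2$. Their target is reflected at the faces of the cube. They call this the ``torus'' constraint, and in their conclusion they ask for the limits of search when it is relaxed, and for the benefit of adaptivity.

In this paper the target starts in the unit cube and then moves in a straight line through $\bbR^d$. The region that it may occupy grows with time, so most responses are pure noise. We determine how much resolution is left.

\subsection{Main Contributions}

We show that \eqref{eq:source} does not survive the removal of the walls: non-adaptive search has no exponential resolution once $nv_+\to\infty$. We then find what replaces it. On the line, at a fixed speed, the minimal resolution is a power of $n$, and we determine the exponent for every speed and every excess-resolution probability. The exponent changes form at a critical speed. Above that speed, our optimal procedure searches different velocities during different periods, and the matching converse holds for arbitrary measurable queries.

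For $nv_+=n^\alpha$ with $0<\alpha<1$, we determine $\log\delta^*$ to first order on the line and up to a constant factor in higher dimensions. Finally, we determine the exponential rate of adaptive search on the line, and show that adaptivity cannot prevent the target from escaping when $d\ge2$.

\subsection{Comparison with Most Related Works}

The results of \cite{source} were extended to piecewise constant velocities in \cite{journal}, which keeps the reflecting walls, and to several targets in \cite{sun}. We are not aware of earlier resolution limits for this problem in unbounded space. Fleeing targets are a classical subject in search theory \cite{koopman,washburn,hohzaki}, where the usual criterion is the probability of detection. It is familiar there that a target can escape in the plane because its uncertainty region grows quadratically. Our bounds for $d\ge2$ are versions of this fact for noisy responses, and our interval sweep is an analogue of the classical spiral search. The main new result is the exponent on the line.

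Several tools are borrowed. The constant $\kappa$ is a capacity per unit cost in the sense of Verd\'u~\cite{verdu}, and paying for timing uncertainty at that rate appears in \cite{chandar}. A factor $1/(1-\varepsilon)$ arises similarly under long-term power constraints~\cite{yang}. Second moments governed by the intersections of two paths were used for path detection in \cite{maze}, where the whole space is observed at every time. Truncating such a moment by a barrier is standard for branching random walks and multiplicative chaos; see \cite{berestycki}. Random queries built from small cells, and adaptive search in phases, come from \cite{kaspi}.

\section{Problem Formulation}

\subsection*{Notation}
We write $[m:n]$ for the integers from $m$ to $n$, and $[n]=[1:n]$. The Lebesgue measure of a set $A$ is $|A|$, the indicator function is $\mathbf 1(\cdot)$, and $D(\cdot\|\cdot)$ is relative entropy. Logarithms are natural.

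\subsection{System Model}
The target has an initial location $s$ and a velocity $v$, with
\[
z=(s,v)\in\Omega:=[0,1]^d\times[-v_+,v_+]^d .
\]
Its location at time $t$ is $x_t(z):=s+tv\in\bbR^d$. At each time $t\in[n]$ we query a measurable set $A_t\subset\bbR^d$ of size $a_t:=|A_t|\le1$. These are the sizes for which the channel of \cite{source} is defined. The correct answer is $X_t(z):=\mathbf 1(x_t(z)\in A_t)$. When $X_t(z)=1$ we say that $z$ is \emph{hit} at time $t$.

\subsection{The Measurement-Dependent Channel}
The response $Y_t$ lies in a finite alphabet. Given the target, the current query and the past, it has distribution $P_{a_t}$ after a hit and $Q_{a_t}$ otherwise. Throughout the paper we assume that $P_a(y)$ and $Q_a(y)$ are positive and continuous in $a\in[0,1]$, and that $P_a\ne Q_a$ for some $a$.

An example is the binary symmetric channel with crossover probability $0.1+0.4a$ used in \cite[Fig.~1]{source}. Its output is already independent of its input at $a=1$.

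\subsection{Definition of the Fundamental Limit}
\begin{definition}
An $(n,d,\delta,\varepsilon)$-procedure consists of a random seed $U$ independent of the target, queries $A_1,\dots,A_n$, and an estimate $\hat z\in\bbR^{2d}$ computed from $(U,Y^n)$, such that
\begin{equation}\label{eq:def}
\sup_{f}\ \Pr\Big\{\max_{t\in[0:n]}\|x_t(\hat z)-x_t(Z)\|_\infty>\delta\Big\}\le\varepsilon ,
\end{equation}
where the supremum is over all densities $f$ of $Z$ on $\Omega$. The procedure is \emph{adaptive} if $A_t$ is a function of $(U,Y^{t-1})$, \emph{non-adaptive} if $A_t$ is a function of $U$, and \emph{deterministic} if it is non-adaptive and has no seed.
\end{definition}

The criterion \eqref{eq:def} is that of \cite{source}. Random queries are used in \cite{kaspi,journal}, while the definition in \cite{source} has no seed, so we treat both cases. The infima of $\delta$ over the three classes are denoted by
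\[
\delta^*_{\rm ad}(n,d,\varepsilon)\le\delta^*(n,d,\varepsilon)\le\delta^*_{\rm det}(n,d,\varepsilon).
\]
Guessing the centre of $\Omega$ shows that all three are at most $nv_++1/2$.

\section{Main Results and Discussions}

\subsection{Preliminaries}
Let $D_a:=D(P_a\|Q_a)$, and let $I(p,a)$ be the mutual information of the channel $(P_a,Q_a)$ when a hit has probability $p$. Define
\[
\kappa:=\max_{a\in[0,1]}aD_a>0,\qquad C_0:=\max_{p,a\in[0,1]}I(p,a),\qquad
\theta_0:=\frac{\kappa}{2v_+},\qquad \theta:=\frac{\theta_0}{1-\varepsilon},
\]
and
\[
\psi(\theta):=\begin{cases}1-e^{1-1/\theta},&0<\theta\le1,\\ (1-\theta)/2,&\theta\ge1.\end{cases}
\]

\subsection{Non-Adaptive Search}

\begin{theorem}\label{thm:line}
For every fixed $v_+>0$ and $\varepsilon\in(0,1)$,
\[
\lim_{n\to\infty}\frac{\log\delta^*(n,1,\varepsilon)}{\log n}=\psi(\theta).
\]
\end{theorem}

The resolution therefore tends to zero below the critical speed $\kappa/(2(1-\varepsilon))$ and to infinity above it. Since $\psi<1$, the velocity can still be estimated consistently at every speed. For the example channel $\kappa\approx0.213$, so with $\varepsilon=0.1$ the critical speed is about $0.118$. The exponent is then about $-0.68$ at $v_+=0.05$ and about $0.67$ at $v_+=0.25$.

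The two branches have the following informal explanation. If the queries are spread over a range of velocities of width $w$, a target in that range produces about $(\kappa/w)\log t$ nats by time $t$. With $w=2(1-\varepsilon)v_+$ this is $\theta\log t$, while resolution $\delta\le1$ requires $\log(n/\delta^2)$ nats. This gives the branch $\theta\ge1$. For $\theta<1$ the evidence never catches up with the $\log t$ nats of uncertainty about the location, and the velocities must take turns. To be estimated within $n^{-\gamma}$, a velocity that is searched at time $t$ needs $\log\max\{t,n^\gamma\}$ nats. The total width that can be searched is thus
\[
\int_1^n\frac{\kappa\,\rmd t}{t\log\max\{t,n^\gamma\}}=\kappa\Big(1+\log\frac1\gamma\Big),
\]
and this equals $2(1-\varepsilon)v_+$ when $\gamma=e^{1-1/\theta}$.

Because $\psi$ is continuous and strictly decreasing, Theorem~\ref{thm:line} can be inverted. The minimal excess-resolution probability at resolution $n^{-\nu}$ converges to
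\[
\max\Big\{0,\ 1-\frac{\theta_0}{1+2\nu}\Big\}\quad(\nu\ge0),\qquad
\max\big\{0,\ 1-\theta_0(1-\log(1+\nu))\big\}\quad(-1<\nu\le0).
\]
This curve is continuous, in contrast with the jump from zero to one described in \cite{source}. The jump reappears for fast targets when there is no seed.

\begin{theorem}\label{thm:det}
For every fixed $v_+>0$ and $\varepsilon\in(0,1)$,
\[
\liminf_{n\to\infty}\frac{\log\delta^*_{\rm det}(n,1,\varepsilon)}{\log n}\ge\psi(\theta_0).
\]
If $v_+\ge\kappa/2$, the limit exists, equals $\psi(\theta_0)$, and is attained by procedures whose queries are all intervals.
\end{theorem}

The next result covers other dimensions and the vanishing speeds considered in \cite{source}.

\begin{theorem}\label{thm:general}
Fix $d\ge1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $nv_+\to\infty$, then $\delta^*(n,d,\varepsilon)\ge e^{-o(n)}$.
\item[(ii)] If $nv_+=n^\alpha$ with $\alpha\in(0,1)$ fixed, then
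\[
-\log\delta^*(n,d,\varepsilon)=\begin{cases}\dfrac{\kappa\alpha+o(1)}{4(1-\varepsilon)}\,n^{1-\alpha}\log n,&d=1,\\[2mm] \Theta(n^{1-\alpha}),&d\ge2.\end{cases}
\]
\item[(iii)] If $v_+>0$ is fixed and $d\ge2$, then $\delta^*(n,d,\varepsilon)=\Theta(n)$.
\end{enumerate}
\end{theorem}

\subsection{Adaptive Search}

\begin{theorem}\label{thm:adaptive}
Fix $v_+>0$. For every $\varepsilon\in(0,1)$,
\[
\lim_{n\to\infty}-\frac1n\log\delta^*_{\rm ad}(n,1,\varepsilon)=\frac{C_0}2 .
\]
For $d\ge2$, on the other hand, $\delta^*_{\rm ad}(n,d,\varepsilon)\ge nv_+/4$ for all $n$ whenever $\varepsilon<\frac14e^{-2K/v_+}$, where $K$ depends only on the channel.
\end{theorem}

On the line, adaptivity thus improves the resolution from polynomial to exponential, even when the noise does not depend on the query. In a bounded region both kinds of search have exponential resolution, and only the rate can change.

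\section{Proofs}

Let $\ell_a:=\log(P_a/Q_a)$. Fix $K$ such that, for all $a$,
\begin{equation}\label{eq:K}
|\ell_a|\le K,\qquad \bbE_{P_a}[\ell_a^2]\le KD_a,\qquad \bbE_{P_a}[e^{\ell_a}]\le1+K .
\end{equation}
Such a $K$ exists because the transition probabilities are bounded away from zero and $D_a=\bbE_{P_a}[\ell_a-1+e^{-\ell_a}]$.

Let $\mu$ be the uniform distribution on $\Omega$. Let $\calS_z$ be the success event that $\|x_t(\hat z)-x_t(z)\|_\infty\le\delta$ for all $t\in[0:n]$. Under $\mu$, the location $x_t$ is a sum of two independent uniform vectors, so
\begin{equation}\label{eq:hit}
\mu\{z:x_t(z)\in A\}\le|A|\min\{1,(2v_+t)^{-d}\}.
\end{equation}
Success implies $\|\hat s-s\|_\infty\le\delta$ and $\|\hat v-v\|_\infty\le2\delta/n$. Hence any given estimate succeeds on a set of targets of $\mu$-measure at most
\begin{equation}\label{eq:vol}
G(\delta):=\Big(\min\{1,2\delta\}\,\frac{2\delta}{nv_+}\Big)^d .
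\end{equation}

For fixed queries, let $\sfP_z$ be the law of $Y^n$ when the target is $z$. Let $\sfQ$ be its law under pure noise, that is, with independent $Y_t\sim Q_{a_t}$. Define
\[
L_t(z):=\exp\sum_{u\le t}X_u(z)\ell_{a_u}(Y_u),\qquad J_t(z):=\sum_{u\le t}X_u(z)D_{a_u}.
\]
Then $L_n(z)=\rmd\sfP_z/\rmd\sfQ$. Kolmogorov's maximal inequality and \eqref{eq:K} give
\begin{equation}\label{eq:kolm}
\sfP_z\Big\{\max_t|\log L_t(z)-J_t(z)|>r\Big\}\le\frac{KJ_n(z)}{r^2}.
\end{equation}

\subsection{Converse Proofs for Non-Adaptive Search}

The next two lemmas hold uniformly over deterministic procedures. By conditioning on the seed, the resulting bounds on the success probability under $\mu$ hold for all non-adaptive procedures.

\begin{lemma}\label{lem:total}
Suppose $2nv_+\ge1$. Put $\bar J:=\theta_0(1+\log(2nv_+))$ if $d=1$ and $\bar J:=2\theta_0$ if $d\ge2$. For $b,r>0$, the set $\calB:=\{z:J_n(z)\le b\}$ satisfies
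\[
\mu(\Omega\setminus\calB)\le\frac{\bar J}b,\qquad \int_\calB\sfP_z(\calS_z)\,\rmd\mu\le\frac{Kb}{r^2}+e^{b+r}G(\delta).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:hit}, $\int J_n\,\rmd\mu\le\kappa\int_0^n\min\{1,(2v_+t)^{-d}\}\,\rmd t\le\bar J$. Markov's inequality gives the first bound. For $z\in\calB$, \eqref{eq:kolm} gives $\sfP_z(\calS_z)\le Kb/r^2+e^{b+r}\sfQ(\calS_z)$. Finally, $\int\sfQ(\calS_z)\,\rmd\mu\le G(\delta)$ by \eqref{eq:vol}.
\end{proof}

Every non-adaptive $(n,d,\delta,\varepsilon)$-procedure therefore satisfies
\begin{equation}\label{eq:conv}
1-\varepsilon\le\frac{\bar J}b+\frac{Kb}{r^2}+e^{b+r}G(\delta).
\end{equation}
We use this in three ways.
\begin{itemize}
\item If $nv_+\to\infty$, then $\bar J=o(n)$. Taking $b=r=\eta n$ with $\eta>0$ arbitrarily small proves Theorem~\ref{thm:general}(i).
\item For $d\ge2$, take $b=4\bar J/(1-\varepsilon)$ and $r^2=4Kb/(1-\varepsilon)$. Then $G(\delta)\ge\frac12(1-\varepsilon)e^{-b-r}$. This gives $\delta=\Omega(n)$ in Theorem~\ref{thm:general}(iii) and $-\log\delta\le O(1/v_+)$ in Theorem~\ref{thm:general}(ii).
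\item For $d=1$, take $b=(1+\eta)\bar J/(1-\varepsilon)$ and $r=b^{2/3}$. Then
\[
\log(nv_+/\delta^2)\le(1+\eta+o(1))\,\theta\log(nv_+).
\]
This is the converse in Theorem~\ref{thm:line} for $\theta\ge1$, and in Theorem~\ref{thm:general}(ii) for $d=1$.
\end{itemize}

For $\theta<1$ it matters when the evidence arrives, and not only how much of it there is.

\begin{lemma}\label{lem:barrier}
Let $d=1$, and fix $v_+>0$, $\gamma\in(0,1)$ and $\eta\in(0,1/2)$. Let $\delta=n^{1-\gamma}$. For every deterministic procedure there is a set $\calB\subseteq\Omega$ with
\[
\mu(\Omega\setminus\calB)\le\frac{\theta_0(1+\log(1/\gamma))}{1-2\eta}+o(1),\qquad \int_\calB\sfP_z(\calS_z)\,\rmd\mu=o(1),
\]
where the $o(1)$ terms do not depend on the procedure.
\end{lemma}
\begin{proof}
Put $T:=n^\gamma$ and $M_t:=\max\{t,T\}$, and let
\[
\calB:=\{z:\ J_t(z)\le(1-2\eta)\log M_t\ \text{ for all }t\in[n]\}.
\]
If $z$ violates this condition at time $t$, then, since $M_u$ is nondecreasing,
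\[
\sum_{u\in[n]}\frac{X_u(z)D_{a_u}}{\log M_u}\ge\frac{J_t(z)}{\log M_t}>1-2\eta .
\]
By \eqref{eq:hit}, the $\mu$-mean of the sum on the left is at most
\[
\theta_0\sum_{u\in[n]}\frac1{u\log M_u}=\theta_0\Big(1+\log\frac1\gamma\Big)+o(1).
\]
Markov's inequality proves the first claim.

Let $\calE_z$ be the event that $L_t(z)\le M_t^{1-\eta}$ for all $t\in[0:n]$. For $z\in\calB$, \eqref{eq:kolm} gives
\[
\sfP_z(\calE_z^c)\le\frac{K\log n}{(\eta\log T)^2}=o(1).
\]
Cut the velocity axis into half-open intervals of length $4/T$. Let $\calB_k$ be the part of $\calB$ with velocity in the $k$-th interval, so that $\mu(\calB_k)\le2/(v_+T)$. Define
\[
W_k:=\int_{\calB_k}L_n(z)\mathbf 1(\calE_z)\,\rmd\mu(z).
\]
An estimate can succeed only for velocities within $2/T$ of $\hat v$, and these lie in at most two of the intervals. Hence
\begin{equation}\label{eq:max}
\int_\calB\sfP_z(\calS_z\cap\calE_z)\,\rmd\mu\le2\,\bbE_\sfQ\Big[\max_kW_k\Big]\le2\Big(\sum_k\bbE_\sfQ[W_k^2]\Big)^{1/2}.
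\end{equation}

For two targets $z,z'$, let $\sigma$ be the last time at which both are hit, with $\sigma=0$ if there is none. On $\calE_z$ we have
\[
L_n(z)L_n(z')\le M_\sigma^{1-\eta}\cdot\frac{L_n(z)}{L_\sigma(z)}L_n(z').
\]
The factor after $M_\sigma^{1-\eta}$ is a product of likelihood ratios of \emph{distinct} responses, so its $\sfQ$-mean is one. Moreover, \eqref{eq:hit} gives $(\mu\times\mu)\{\sigma=t\}\le(2v_+t)^{-2}$ for $t\ge1$. Separating the pairs with $\sigma\le T$ from those with $\sigma>T$, we obtain
\[
\sum_k\bbE_\sfQ[W_k^2]\le T^{1-\eta}\sum_k\mu(\calB_k)^2+\sum_{t>T}\frac{t^{1-\eta}}{(2v_+t)^2}=O(T^{-\eta}).
\]
Together with \eqref{eq:max}, this proves the second claim.
\end{proof}

Suppose that $\theta<1$ and $e^{1-1/\theta}<\gamma<1$. Then $\theta_0(1+\log(1/\gamma))<1-\varepsilon$. By Lemma~\ref{lem:barrier} with a small $\eta$, resolution $n^{1-\gamma}$ is unattainable for all large $n$. This completes the converse of Theorem~\ref{thm:line}.

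For a deterministic procedure, the density in \eqref{eq:def} may be taken uniform on $\calB$. It then suffices that $\mu(\calB)$ be bounded away from zero. For $\theta_0\ge1$, this holds in Lemma~\ref{lem:total} with $b=(1+\eta)\bar J$ and $r=b^{2/3}$, and gives $\log(n/\delta^2)\le(1+\eta+o(1))\theta_0\log n$. For $\theta_0<1$, it holds in Lemma~\ref{lem:barrier} whenever $\gamma>e^{1-1/\theta_0}$ and $\eta$ is small. This proves the converse of Theorem~\ref{thm:det}.

\subsection{Achievability Proofs on the Line}

In this subsection $d=1$, the size $a$ attains the maximum that defines $\kappa$, and $D:=D_a$, $\ell:=\ell_a$. At unused times we query the empty set.

An \emph{epoch} uses the times $T_0<t\le T_1$ to search a set $\calI$ of velocities. This set is a union of at most two intervals of total length at most $w$. The epoch also has a cell size $h=a/m$, where $m$ is a positive integer. Put
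\[
\beta:=\kappa/w,\qquad\Lambda:=\log(T_1/T_0),\qquad H:=\beta\Lambda,\qquad r:=\beta\Lambda^{2/3}.
\]
We fix $\eta\in(0,1/2)$ and consider a sequence of epochs such that
\begin{equation}\label{eq:epoch}
\Lambda\to\infty,\qquad wT_0\ge1,\qquad\beta\ge1+\eta,\qquad\log(wT_1/h^2)\le(1-\eta)H .
\end{equation}
Note that $\beta=o(r)$, $r=o(H)$ and $H=o(r^2)$.

Let $\calN$ be the product of a maximal $h/H^2$-separated subset of $[0,1]$ and a maximal $h/(H^2T_1)$-separated subset of $\calI$. Its cardinality is $O(H^4wT_1/h^2)\le e^{(1-\eta)H+o(H)}$. Every $z\in[0,1]\times\calI$ has a neighbour $z^*\in\calN$ with
\begin{equation}\label{eq:net}
|x_t(z^*)-x_t(z)|\le2h/H^2\qquad(0\le t\le T_1).
\end{equation}
With $L_t$ and $J_t$ computed from the times of the epoch only, the decoder forms the list
\[
\calL:=\big\{z'\in\calN:\ |\log L_t(z')-\beta\log(t/T_0)|\le r\ \text{ for all }t\in[T_0:T_1]\big\}.
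\]

\begin{lemma}\label{lem:random}
Under \eqref{eq:epoch} there are random non-adaptive queries such that the following holds with probability $1-o(1)$, uniformly in $\calI$ and in the target $z=(s,v)\in[0,1]\times\bbR$.
\begin{enumerate}
\item[(a)] If $v\in\calI$, then $\calL$ is not empty.
\item[(b)] Every $(s',v')\in\calL$ satisfies $|s'-s|\le2h$ and $|v'-v|\le3he^{\eta\Lambda}/T_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Independently for each $t$, partition $\bbR$ into cells of length $h$ with a uniformly random offset. The set $x_t([0,1]\times\calI)$ lies in at most two intervals of total length at most $wt+2$. Choose exactly $N_t:=\lceil(wt+2)/h\rceil+4$ cells that cover it. Let $A_t$ be the union of $m$ of these cells, selected uniformly without replacement. Then $|A_t|=a$.

Each covering cell is selected with probability $q_t:=m/N_t$, and any two distinct cells are both selected with probability at most $q_t^2$. Since $a/(wt+7)\le q_t\le a/(wt)$ and $wT_0\ge1$,
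\begin{equation}\label{eq:q}
D\sum_{T_0<u\le t}q_u=\beta\log(t/T_0)+O(\beta),\qquad\sum_tq_t^2\le\frac1w=O(\beta).
\end{equation}

(a) Let $v\in\calI$. The variables $X_t(z)\ell(Y_t)$ are independent, with means $Dq_t$ and variances at most $KDq_t$. By Kolmogorov's inequality and \eqref{eq:q}, $z$ satisfies the inequalities that define $\calL$ with probability $1-O(H/r^2)$. By \eqref{eq:net}, at each time $z$ and $z^*$ lie in different cells with probability at most $2/H^2$. Their answers thus differ at some time with probability at most $4\sum_tq_t/H^2=O(1/H)$. Hence $z^*\in\calL$ with probability $1-o(1)$.

(b) Fix $z'=(s',v')\in\calN$ and write $\Delta s:=|s'-s|$, $\Delta v:=|v'-v|$. The times of the epoch at which $|x_t(z')-x_t(z)|\le h$ form an integer interval $\calT=[u+1:u']$ with $T_0\le u\le u'\le T_1$. We take $u=u'=T_0$ if it is empty. For $t\notin\calT$ the two points lie in different cells. Since $\bbE_{Q_a}[e^\ell]=1$, \eqref{eq:K} gives
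\[
\bbE\big[e^{X_t(z')\ell(Y_t)}\big]\le1+K\Pr\{X_t(z)=X_t(z')=1\}\le1+Kq_t^2 .
\]
If $z'\in\calL$, then $\sum_{t\notin\calT}X_t(z')\ell(Y_t)\ge H-\beta\log(u'/u)-3r$. Markov's inequality and \eqref{eq:q} therefore give
\begin{equation}\label{eq:false}
\Pr\{z'\in\calL\}\le\exp\big(-H+\beta\log(u'/u)+o(H)\big).
\end{equation}
Summing over $\calN$, the probability that $\calL$ contains a point with $u'\le6u$ is at most $e^{-\eta H+o(H)}$. This accounts for all points with $\Delta s>2h$: for them, $t\in\calT$ forces $\Delta s/2\le t\Delta v\le3\Delta s/2$, so $\calT$ is empty or $u'\le3(u+1)\le6u$.

The remaining points have $\Delta s\le2h$ and $\calT\ne\emptyset$. Put $\lambda:=T_1\Delta v/(3h)$. Then $u'\Delta v\le3h$, so $\lambda\le T_1/u'\le e^\Lambda$, and \eqref{eq:false} is at most $\lambda^{-\beta}e^{o(H)}$. For $j\ge0$, there are $O(H^4e^j)$ such points with $\lfloor\log\lambda\rfloor=j$. The probability that $\calL$ contains one with $\lambda>e^{\eta\Lambda}$ is thus at most
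\begin{equation}\label{eq:sum}
\sum_{\eta\Lambda-1\le j\le\Lambda}O(H^4)\,e^{(1-\beta)j+o(H)}\le\exp\Big(-\frac{\eta^2}{1+\eta}H+o(H)\Big)\to0 ,
\end{equation}
where we used $\beta-1\ge\eta\beta/(1+\eta)$.
\end{proof}

Identify the two ends of $[-v_+,v_+]$, so that an arc of velocities is a union of at most two intervals. In both cases below, the estimate is any point that appears in a list, and is arbitrary if there is none.

\paragraph{Theorem~\ref{thm:line} for $\theta>1$, and Theorem~\ref{thm:general}(ii) for $d=1$.}
Let $\eta$ be small and put $w:=2(1+\eta)(1-\varepsilon)v_+$, so that $\beta=\theta/(1+\eta)$. Use one epoch, with $T_0=\lceil1/w\rceil$, $T_1=n$ and a uniformly random arc $\calI$ of length $w$. Let $m$ be the largest integer allowed by \eqref{eq:epoch}. Then
\[
\Lambda=\log(nv_+)+O(1),\qquad 2\log(1/h)=((1-\eta)\beta-1)\Lambda+O(1).
\]
Every velocity belongs to $\calI$ with probability $(1+\eta)(1-\varepsilon)>1-\varepsilon$. By Lemma~\ref{lem:random}, resolution $\delta=5he^{\eta\Lambda}$ is attained for large $n$, and
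\[
-2\log\delta=\big((1-\eta)\beta-1-2\eta\big)\Lambda+O(1).
\]
Letting $\eta\to0$ proves both claims.

\paragraph{Theorem~\ref{thm:line} for $\theta\le1$.}
Fix $0<\gamma<e^{1-1/\theta}$. For an integer $k\ge1$, put
\[
w_0:=(1-2\eta)\kappa,\qquad w_i:=(1-2\eta)\kappa\,(1-\gamma^{1/k})\quad(i\in[k]).
\]
As $k\to\infty$ and $\eta\to0$, the sum of these widths tends to $\kappa(1+\log(1/\gamma))>2(1-\varepsilon)v_+$. So we can fix $k$ such that the sum exceeds $2(1-\varepsilon)v_+$ for all small $\eta$. Lay arcs $\calI_0,\dots,\calI_k$ of these lengths end to end, starting at a uniformly random point. Every velocity is covered with the same probability, which exceeds $1-\varepsilon$.

Put $\gamma_i:=\gamma^{1-i/k}$ and $n_i:=\lfloor n^{\gamma_i}\rfloor$ for $i\in[0:k]$, and $n_{-1}:=\lceil1/w_0\rceil$. Epoch $i$ searches $\calI_i$ during $n_{i-1}<t\le n_i$, with $h=a$. In this epoch,
\[
\beta\ge\frac1{1-2\eta},\qquad H=\frac{\gamma_i\log n}{1-2\eta}+O(1),\qquad\log(w_in_i/h^2)=\gamma_i\log n+O(1),
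\]
so \eqref{eq:epoch} holds for large $n$. Apply Lemma~\ref{lem:random} to each of the $k+1$ epochs. With probability $1-o(1)$, some list is non-empty if $v$ is covered, and all points of all lists have velocity error $O(n^{\eta-\gamma})$. The resolution is $O(n^{1-\gamma+\eta})$. Letting $\eta\to0$ and then $\gamma\to e^{1-1/\theta}$ completes the proof of Theorem~\ref{thm:line}.

\medskip
For Theorem~\ref{thm:det} we replace the random cells by an interval that repeatedly overtakes all velocities of the epoch.

\begin{lemma}\label{lem:sweep}
Assume \eqref{eq:epoch}, with $h=a$ and with $\calI$ a fixed closed interval of length $w$. There are deterministic interval queries such that the following holds with probability $1-o(1)$, uniformly in $z\in[0,1]\times\bbR$. The list $\calL$ is not empty if $v\in\calI$, and every $(s',v')\in\calL$ satisfies $|v'-v|\le2e^{\eta\Lambda}/T_1$.
\end{lemma}
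\begin{proof}
Translating the query at time $t$ by a multiple of $t$, we may assume $\calI=[0,w]$. Put $M:=\lceil\sqrt\Lambda\rceil$ and
\[
u_0:=\max\{T_0+1,\lceil3M^2/a\rceil\},\qquad u_{j+1}:=\Big\lceil u_j\exp\Big(\frac Ma\Big(w+\frac3{u_j}\Big)\Big)\Big\rceil .
\]
Sweep $j$ occupies the times $u_j\le t<u_{j+1}$, and the last sweep is cut off at $T_1$. It queries
\[
A_t=[\phi(t),\phi(t)+a],\qquad\phi(t):=\frac aM\,t\log(t/u_j)-2 .
\]

Let $z\in[0,1]\times\calI$, and put $y(t):=s+tv-\phi(t)$ for real $t\in[u_j,u_{j+1}]$. Then $y(u_j)\ge2$, $y(u_{j+1})<0$, and
\[
y'(t)=\frac{y(t)-s-2}t-\frac aM .
\]
Thus $y'\le-a/M$ whenever $y\le2$, and $y'\ge-a/M-a/M^2$ whenever $0\le y\le a$. So $y$ crosses $[0,a]$ exactly once, taking a time between $M-1$ and $M$. The target is hit $M+O(1)$ times in each complete sweep.

We have $\log(u_{j+1}/u_j)=Mw/a+O(1/M)$ and $\log(u_0/T_0)=O(\log M)$. Hence there are $O(M)$ sweeps, and
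\[
J_t(z)=\beta\log(t/T_0)+O(M)\qquad\text{for all }t\in[T_0:T_1].
\]
By \eqref{eq:net}, the answers of $z$ and $z^*$ can differ only when $y(t)$ is within $2a/H^2$ of $0$ or of $a$. For large $\Lambda$ this happens at most twice per sweep, so $|\log L_t(z^*)-\log L_t(z)|=O(M)$. Since $M=o(r)$, \eqref{eq:kolm} shows that $z^*\in\calL$ with probability $1-o(1)$.

Now let the target $z$ be arbitrary. Fix $z'\in\calN$ with $\lambda:=T_1|v'-v|/2>e^{\eta\Lambda}$. A common hit at time $t$ implies $t|v'-v|\le a+1\le2$. So there is none after the time $t_0:=\max\{T_0,\lfloor T_1/\lambda\rfloor\}$, and $L_{T_1}(z')/L_{t_0}(z')$ has mean one under $\sfP_z$. Markov's inequality gives
\[
\sfP_z\{z'\in\calL\}\le\exp\big(-\beta\min\{\log\lambda,\Lambda\}+2r\big).
\]
The points with $\lambda>e^\Lambda$ contribute at most $e^{-\eta H+o(H)}$ in total. Among the others, $O(H^4e^j)$ have $\lfloor\log\lambda\rfloor=j$, so their contribution is bounded by \eqref{eq:sum}.
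\end{proof}

If $\theta_0\le1$ and $0<\gamma<e^{1-1/\theta_0}$, the widths $w_0,\dots,w_k$ above can be chosen with sum at least $2v_+$. Lay intervals of these lengths end to end from $-v_+$, and use Lemma~\ref{lem:sweep} in the same $k+1$ epochs. Every target is then estimated with resolution $O(n^{1-\gamma+\eta})$ and error probability $o(1)$. This completes the proof of Theorem~\ref{thm:det}.

\subsection{Remaining Proofs}

The next lemma is the bounded-region argument of \cite{kaspi,journal}, in the form that we need. A \emph{line} means a trajectory $t\mapsto s+tv$, and distances are in the norm $\|\cdot\|_\infty$.

\begin{lemma}\label{lem:tube}
Fix $d\ge1$, $\rho>0$, $a\in(0,1]$ and $p\in(0,1)$ with $p(2\rho)^d<a$, and let $0<c<I(p,a)/(2d)$. Suppose that the target stays within $\rho$ of a known line during the times $[0:N]$. Then random non-adaptive queries at the times $[N]$ estimate its trajectory within $e^{-cN}$ on $[0:N]$, with error probability $O(1/N)$ uniformly in the target.
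\end{lemma}
\begin{proof}
Subtract the known line, and put $h:=e^{-cN}/(3N)$. Independently at each time, partition $\bbR^d$ into cubes of side $h$ with a uniformly random offset. Select each cube that meets $[-\rho,\rho]^d$ independently with probability $p$. By Chebyshev's inequality, the selected volume is below $a$ at all $N$ times, except with probability $O(Nh^d)$. If it is, pad each query to size exactly $a$ with a set far from $[-\rho,\rho]^d$. If it is not, give up. At an additive cost $O(Nh^d)$ in the error probability, we may therefore analyse independently selected cubes over the fixed channel $(P_a,Q_a)$.

The candidates are the lines whose locations at times $0$ and $N$ lie in an $h/N^2$-net of $[-\rho,\rho]^d$. There are $e^{2dcN+O(\log N)}$ of them. Let $\imath(x;y)$ be the information density of the channel with a Bernoulli$(p)$ input, and fix $R$ with $2dc<R<I(p,a)$. Output any candidate $z'$ with $\sum_t\imath(X_t(z');Y_t)\ge NR$.

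The nearest candidate shares the target's cube at all times, except with probability $d/N$. By Chebyshev's inequality it passes the test with probability $1-O(1/N)$. A candidate that is within $h$ of the target at two different times stays within $3Nh=e^{-cN}$ of it on $[0:N]$. Any other candidate shares the target's cube at most once. At the other times its answers are independent of the responses, so $\bbE[e^{\imath(X_t(z');Y_t)}]=1$ there. It therefore passes with probability $O(e^{-NR})$. A union bound finishes the proof.
\end{proof}

We also use the following fact. Two lines that are within $\xi$ of each other on a time window of length $N$ are within $(1+2L/N)\xi$ at all times at distance at most $L$ from the window.

\paragraph{End of the proof of Theorem~\ref{thm:general}.}
The upper bound in (iii) is the trivial one, so only achievability in (ii) for $d\ge2$ remains. Until time $N:=\lfloor1/(2v_+)\rfloor$, the target is within $1$ of the centre of the cube. Apply Lemma~\ref{lem:tube} with $\rho=1$, a size $a>0$ such that $P_a\ne Q_a$, and a small $p$. Extrapolating to $[0:n]$ gives resolution $(1+2n)e^{-cN}=\exp(-\Omega(n^{1-\alpha}))$.

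\paragraph{Achievability in Theorem~\ref{thm:adaptive}.}
The procedure has three phases. Let $n_0$ be a large integer that does not depend on $n$, and let $\xi>0$ be small.

In the first phase, cover $[-v_+,v_+]$ by $k$ intervals of length $w=\kappa/4$. Search the $i$-th by Lemma~\ref{lem:random} during $n_{i-1}<t\le n_i:=n_{i-1}^4$, with $\eta=1/8$ and $h=an_i^{-1/2}$. Here $\beta=4$ and $H=3\log n_i$, so \eqref{eq:epoch} holds as $n_0\to\infty$. Stop at the first non-empty list, at time $T=n_i$ say, and take any line in it. For large $n_0$, with probability at least $1-\varepsilon/2$, such a list exists and the line is within $8n_i^{-1/2+3/32}\le1$ of the target on $[0:2T]$.

In the second phase, apply Lemma~\ref{lem:tube} with $\rho=1$ to the windows $[N:2N]$ for $N=T,2T,4T,\dots$. If it succeeds on one window, its estimate is within $5e^{-cN}\le1$ of the target on the next, and serves as the known line there. The error probabilities sum to $O(1/n_0)$. Stop after the first window that ends at a time $n'\ge\xi n$. For large $n$ we have $n'<2\xi n$, and the current estimate is within $(1+2n)e^{-c\xi n/2}=o(1)$ of the target on $[0:n]$.

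In the third phase, choose $a>0$ and $p\in(0,1)$ with $I(p,a)>C_0-\xi$. Apply Lemma~\ref{lem:tube} with $\rho=a/2$ and $c=(C_0-\xi)/2$ to the window $[n':n]$, and extrapolate to $[0:n]$. The resolution is $O(e^{-(1-2\xi)(C_0-\xi)n/2})$. The total error probability is $\varepsilon/2+O(1/n_0)+O(1/n)$, which is below $\varepsilon$ for large $n_0$ and $n$. Now let $\xi\to0$.

\paragraph{Converse in Theorem~\ref{thm:adaptive}.}
For $d=1$ we use the standard strong converse argument for channels with feedback. Let $R_a$ be the capacity-achieving output distribution of $(P_a,Q_a)$. It is a mixture of $P_a$ and $Q_a$, and $D(P_a\|R_a),D(Q_a\|R_a)\le C_0$ \cite[Theorem~4.5.1]{gallager}. Compare the true experiment with the one in which the procedure receives $Y_t\sim R_{a_t}$. The log-likelihood ratio has bounded increments with conditional means at most $C_0$. By Azuma's inequality it is at most $nC_0+n^{2/3}$ with probability $1-o(1)$. In the comparison experiment the estimate is independent of the target, so \eqref{eq:vol} gives
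\[
1-\varepsilon\le o(1)+e^{nC_0+n^{2/3}}G(\delta).
\]
Hence $-2\log\delta\le nC_0+o(n)$.

For $d\ge2$, let $Z\sim\mu$ and $\delta=nv_+/4$, and run the procedure on pure noise $Y_t\sim Q_{a_t}$. The queries and the estimate are then independent of $Z$. By \eqref{eq:vol}, the procedure fails with probability at least $1-2^{-d}\ge1/2$. By the chain rule, \eqref{eq:K} and \eqref{eq:hit}, the relative entropy of this law of $(Z,U,Y^n)$ with respect to the true one is
\[
\bbE\sum_{t\in[n]}X_t(Z)D(Q_{a_t}\|P_{a_t})\le K\int_0^\infty\min\{1,(2v_+t)^{-d}\}\,\rmd t\le\frac K{v_+}.
\]
If $\varepsilon'$ is the true failure probability, data processing gives $\frac12\log(1/\varepsilon')-\log2\le K/v_+$. That is, $\varepsilon'\ge\frac14e^{-2K/v_+}$.

\section{Conclusion}

We determined the resolution exponent of randomized non-adaptive search for a target that moves freely on the line, under queries of bounded size and noise with positive transition probabilities. The exponential resolution of non-adaptive search in bounded regions depends on the walls. Without them, at a fixed speed, it can be recovered by adaptivity on the line, but not in higher dimensions when the tolerated excess-resolution probability is small.

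Three questions remain open. For deterministic queries and $v_+<\kappa/2$, we have proved only the lower bound in Theorem~\ref{thm:det}. For $d\ge2$, the constant in Theorem~\ref{thm:general}(ii) is not determined. Finally, our results are first order, and it would be useful to find the second-order term in Theorem~\ref{thm:line}.

\end{document}
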